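# A note on the forgetting of the initial guess by adaptive optimal identifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adaptive optimal identifier minimizes a sum of losses discounted by a factor $\lambda$, plus a fading penalty centred at an initial guess. This note asks whether two runs on the same noisy data, started from different guesses, approach each other. For continuous, even, positive definite and coercive losses, we prove that they do so for all persistently exciting regressors and bounded noises if and only if the loss is strictly convex.

Randomness removes the need for convexity. Suppose that the regressor–output pairs are also independent with uniformly bounded densities, that the loss is $C^2$ with nonzero derivative outside a closed null set, and that the penalty is locally Lipschitz. Then the distance between the runs is $O(\lambda^t)$ in probability, as for recursive least squares. With deterministic exciting regressors and i.i.d. noise of full support satisfying a logarithmic moment condition, it tends to zero in probability without any smoothness.

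Random noise alone does not ensure an exponential rate. For the weighted median with bounded atomless i.i.d. noise and distant guesses, the probability that the runs differ decays polynomially for a dense set of $\lambda\in[1/2,1)$, and exponentially outside a set of Hausdorff dimension zero.

## 1 Introduction

An adaptive estimator has to be started from a guess, and one purpose of a forgetting factor $\lambda\in(0,1)$ is to make that choice irrelevant. Recursive least squares (RLS) achieves this under persistence of excitation: two runs on the same data approach each other at the rate $\lambda^t$, whatever the noise [9]. The reason is linearity, since the noise cancels in the difference of the runs.

Bako [2] studied the identifiers obtained by replacing the square with a general loss, possibly nonsmooth or nonconvex. He proved an input-to-state stability (ISS) bound in which the contribution of the initial guess decays exponentially. Under persistent noise, this bound places any two runs in a common ball around the true parameter. It leaves open whether the estimate itself forgets the guess. That is a question of incremental stability [1], and it is the subject of this note.

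The answer depends on which part of the data is random.

- For arbitrary bounded, persistently exciting data, forgetting holds if and only if the loss is strictly convex (Theorem 1). It can thus fail for the absolute value, for the Huber loss and for every nonconvex loss of the class, at every $\lambda$.
- When these data also have bounded joint densities, mild regularity of the loss and the penalty yields the RLS rate $\lambda^t$ in probability, without convexity (Theorem 2).
- When only the noise is random, full support and a moment condition give forgetting in probability (Theorem 3). With bounded noise the rate can depend on the arithmetic of $\lambda$. For the weighted median with integer half-life $H$ and distant guesses, the runs differ with probability of exact order $t^{-H}$ (Theorem 4).

To our knowledge, the question has not been treated beyond quadratic losses. Luxenberg and Boyd [10] study exponentially weighted convex models and assess finite-memory approximations numerically. Cox [5] proves almost sure uniqueness of nonconvex minimizers by differentiating with respect to the data. We use the same kind of nondegeneracy, but need a bound that is quantitative and uniform in time. Quantitative stability is known when a random *linear* term is added to the objective [3, 12]. Here no such term is available, and the randomness acts through the loss. As in [2], we study exact minimizers and leave their computation aside.

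**Notation.** $\mathbb N=\{0,1,\dots\}$, $\|\cdot\|$ is the Euclidean norm, and $\mathbf e_i$ is the $i$th basis vector. $|A|$ is the cardinality of a set $A$, and $\min\emptyset=\infty$. We write $f_t\asymp g_t$ if $f_t/g_t$ stays between two positive constants for large $t$. The letter $C$ denotes constants independent of $t$.

## 2 Estimation setting

The samples $z_t=(x_t,y_t)\in\mathbb R^n\times\mathbb R$, $t\ge1$, come from the system $y_t=x_t^\top\theta^\circ+v_t$. Fix $\lambda\in(0,1)$. For an initial guess $a\in\mathbb R^n$, let
$$
L_t(\theta)=\sum_{k=1}^t\lambda^{t-k}\psi(y_k-x_k^\top\theta),\qquad V_t^a(\theta)=L_t(\theta)+\lambda^t\psi_0(\theta-a).
$$
The identifier returns any point of $\Theta_t(a)=\arg\min V_t^a$. We study the discrepancy
$$
\Delta_t(a,b)=\max\{\|\theta-\theta'\|:\ \theta\in\Theta_t(a),\ \theta'\in\Theta_t(b)\}.
$$
The following assumption is in force throughout.

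**A1.** The functions $\psi:\mathbb R\to\mathbb R_+$ and $\psi_0:\mathbb R^n\to\mathbb R_+$ are continuous and even, vanish only at the origin, and tend to $+\infty$ at infinity.

It makes $\Theta_t(a)$ nonempty and compact. The losses of [2] satisfy it by [2, Lemma 1]. The generalized triangle inequality of [2] will not be needed.

**Definition 1.** The sequence $\{x_t\}$ is *persistently exciting* (PE) with constants $T,c,X>0$ if $\|x_t\|\le X$ for all $t$ and
$$
\max_{t<k\le t+T}|x_k^\top\theta|\ge c\|\theta\|\qquad\forall (t,\theta)\in\mathbb N\times\mathbb R^n. \tag{1}
$$
The data are *regular* with these constants if moreover $|y_t|\le X$ for all $t$.

Regular data are thus those with a classically PE regressor and bounded noise. The generalized PE condition of [2] describes the same regressors. Indeed, by [2, Lemma 2] it says that $\sum_{k=t+1}^{t+T}\psi(x_k^\top\theta)$ stays between two positive constants for $\|\theta\|=1$, which under A1 is equivalent to Definition 1.

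**Lemma 1.** *Fix $a\in\mathbb R^n$.*

*(a) For regular data, all the sets $\Theta_t(a)$ lie in one ball, which depends on the data only through $T,c,X$.*

*(b) Let the $y_t$ be i.i.d. with $\mathbb E\log(1+\psi(y_1))<\infty$. Let $\{x_t\}$ be either deterministic and PE, or i.i.d. with a density. Then for every $\varepsilon>0$ there is a ball $K$ with $\mathbb P(\Theta_t(a)\not\subset K)\le\varepsilon$ for all $t$.*

*Proof.* Let $\theta\in\Theta_t(a)$, so that $V_t^a(\theta)\le V_t^a(0)$. If $t<T$, then $\psi_0(\theta-a)\le\lambda^{-T}V_t^a(0)$. If $t\ge T$, then $\psi(y_k-x_k^\top\theta)\le\lambda^{-T}V_t^a(0)$ for $t-T<k\le t$. By A1, $\|\theta\|$ is therefore bounded in terms of $V_t^a(0)$, the last $T$ outputs, and the constant $c$ of the last window. This proves (a).

In (b), $L_t(0)$ has the law of a partial sum of $\sum_i\lambda^i\psi(y_{i+1})$. This series converges almost surely by the Borel–Cantelli lemma, so $V_t^a(0)$ is bounded in probability. For i.i.d. regressors take $T=n$. The best constant $c$ of a window is then almost surely positive, with a law independent of $t$. The same bound on $\|\theta\|$ gives the claim. ∎

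## 3 General forgetting analysis

We begin with arbitrary regular data. Put
$$
F(w)=\lambda\psi(w_1)+\psi(w_2),\qquad w\in\mathbb R^2.
$$
Two consecutive scalar samples $(\xi_1,\zeta_1),(\xi_2,\zeta_2)$ contribute $s\mapsto F(\zeta-s\xi)$ to the objective. This is the restriction of $F$ to a line of our choice. The next lemma shows that, for any nonconvex loss, moving the line forces the minimizer to jump.

**Lemma 2.** *Suppose that $\psi$ is not convex. There are continuous maps $\xi,\zeta:[0,1]\to\mathbb R^2$, with $\xi(u)\ne0$, and numbers $\delta,\varepsilon>0$ such that $W_u(s)=F(\zeta(u)-s\xi(u))$ has the following property. Whenever $W_u(s)<\min W_u+\varepsilon$,*
$$
|s|>\delta,\qquad s<0\ \text{ if }u=0,\qquad s>0\ \text{ if }u=1. \tag{2}
$$

*Proof.* We first find a level $\alpha$ for which the compact set $Q=\{F\le\alpha\}$ misses a boundary point $w$ of its convex hull.

Suppose that $\psi(r_1)>\psi(r_2)$ for some $0<r_1<r_2$, and take $\alpha=\psi(r_2)$. Then $Q$ contains $(0,0)$ and $(0,r_2)$ and misses the line $\mathbb R\times\{r_1\}$. That line meets $\operatorname{conv}Q$, hence also its boundary.

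Otherwise $\psi$ is nondecreasing on $\mathbb R_+$. Debreu and Koopmans [6] proved that a sum $f_1(w_1)+f_2(w_2)$ of nonconstant functions on $\mathbb R$ is quasiconvex only if $f_1$ or $f_2$ is convex. So some sublevel set $Q$ of $F$ is not convex. This set is star-shaped about $0$. If it contained the boundary of $\operatorname{conv}Q$, it would therefore equal $\operatorname{conv}Q$. Hence $w$ exists in this case too.

Let $s\mapsto w-s\bar\xi$ be a supporting line of $\operatorname{conv}Q$ at $w$, with outward normal $\nu$. The point $w$ is a convex combination of points of $Q$ on this line, and $w\notin Q$. So there are $s_-<0<s_+$ with $w-s_\pm\bar\xi\in Q$. For $\tau>0$, define $\xi(u)$ and $\zeta(u)$ by
$$
\zeta(u)-s\xi(u)=w-s\bar\xi+\tau\big[(1-u)(s-s_-)+u(s_+-s)\big]\nu .
$$
Then $\|\xi(u)\|\ge\|\bar\xi\|>0$.

For $u=0$, the points with $s\ge0$ lie strictly on the outer side of the supporting line. Thus $\min_{s\ge0}W_0>\alpha\ge W_0(s_-)$. Likewise $\min_{s\le0}W_1>\alpha\ge W_1(s_+)$.

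Finally, choose $\delta$ with $F(w-s\bar\xi)>\alpha$ for $|s|\le\delta$. For small $\tau$, continuity bounds $\min_{|s|\le\delta}W_u-W_u(s_-)$ below by a positive constant independent of $u$. Take for $\varepsilon$ the smallest of these three margins. ∎

**Theorem 1.** *Let $n\ge1$ and $\lambda\in(0,1)$, and assume A1.*

*(a) If $\psi$ is strictly convex, then $\Delta_t(a,b)\to0$ for all $a,b$, uniformly over regular data with given constants.*

*(b) If $\psi$ is not strictly convex, there are regular data, guesses $a\ne b$ and times $t_j\to\infty$, none of which depends on $\psi_0$, such that*
$$
\max_{\theta\in\Theta_{t_j}(a)}\|\theta-a\|\to0,\qquad \max_{\theta\in\Theta_{t_j}(b)}\|\theta-b\|\to0 .
$$

*Proof.* (a) By Lemma 1, both runs stay in a ball $K$, on which all residuals lie in some interval $[-E,E]$. The function
$$
\omega(r)=\inf\Big\{\psi(e)+\psi(e')-2\psi\big(\tfrac{e+e'}2\big):\ |e|,|e'|\le E,\ |e-e'|\ge r\Big\}
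$$
is nondecreasing, and positive for $r>0$. Take $t\ge T$, $\theta\in\Theta_t(a)$, $\theta'\in\Theta_t(b)$, and let $\bar\theta$ be their midpoint. Convexity and (1) give the first inequality below, and optimality gives the second:
$$
\begin{aligned}
\lambda^T\omega(c\|\theta-\theta'\|)&\le L_t(\theta)+L_t(\theta')-2L_t(\bar\theta)\\
&\le\lambda^t\big[\psi_0(\bar\theta-a)-\psi_0(\theta-a)+\psi_0(\bar\theta-b)-\psi_0(\theta'-b)\big].
\end{aligned}\tag{3}
$$
The bracket is bounded on $K$, which proves (a).

(b) We build the data from blocks of length $T\ge n+1$. Block $j$ consists of $T-n-1$ zero samples, then the samples $(\mathbf e_i,0)$ for $i=2,\dots,n$, and then a pair $(\xi_1\mathbf e_1,\zeta_1),(\xi_2\mathbf e_1,\zeta_2)$ that may depend on $j$. Write $W^{(j)}(s)=F(\zeta-s\xi)$ for this pair. Then
$$
L_{jT}(\theta)=W^{(j)}(\theta_1)+R_j(\theta_1)+\sum_{i\ge2}c_{ij}\psi(\theta_i),\qquad R_j=\sum_{l<j}\lambda^{(j-l)T}W^{(l)},
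$$
with $c_{ij}>0$. Our pairs will be bounded, with $\|\xi\|$ bounded away from zero, so the data are regular with horizon $2T$. We choose them so that $W^{(j)}+R_j$ has global minimizers $s_j^-\le-\delta$ and $s_j^+\ge\delta$, bounded in $j$, for a fixed $\delta>0$.

If $\psi$ is convex, it is affine on some interval $[e_0-\delta,e_0+\delta]$. Use $\xi=(1,-\lambda)$ and $\zeta=(e_0,e_0)$ in every block. Then $W^{(j)}+R_j$ is a positive multiple of $\lambda\psi(e_0-s)+\psi(e_0+\lambda s)$. This function is convex and constant on $[-\delta,\delta]$, so we may take $s_j^\pm=\pm\delta$.

If $\psi$ is not convex, use $W^{(j)}=W_{u_j}$ from Lemma 2. Let $J$ be a compact interval containing the minimizers of all the $W_u$. Choose $T$ so large that
$$
\frac{\lambda^T}{1-\lambda^T}\max_{u\in[0,1],\,s\in J}W_u(s)<\varepsilon .
$$
Whatever $u_1,\dots,u_{j-1}$ are, we have $R_j\ge0$ everywhere and $R_j<\varepsilon$ on $J$. Every minimizer $s$ of $W_u+R_j$ therefore satisfies $W_u(s)<\min W_u+\varepsilon$. So it lies in a fixed bounded set and obeys (2). The function
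$$
u\mapsto\min_{s\le0}(W_u+R_j)-\min_{s\ge0}(W_u+R_j)
$$
is continuous, because the $W_u$ are uniformly coercive. By (2), it is negative at $0$ and positive at $1$. Taking for $u_j$ one of its zeros yields the two minimizers.

In both cases, pass to a subsequence along which $s_j^-\mathbf e_1\to a$ and $s_j^+\mathbf e_1\to b$. Then $a\ne b$. Since $s_j^-\mathbf e_1$ minimizes $L_{jT}$, every $\theta\in\Theta_{jT}(a)$ satisfies
$$
\psi_0(\theta-a)\le\psi_0(s_j^-\mathbf e_1-a)\to0 .
$$
By A1, such points tend to $a$. The same argument applies to $b$. ∎

The failure in (b) holds for every rule for selecting a minimizer. Each run keeps returning arbitrarily close to its own initial guess, although the weight of that guess tends to zero. For the losses of [2], this happens while the ISS bound holds.

## 4 Forgetting with random data

The data of Theorem 1(b) are finely tuned. We now show that, for the usual losses, an arbitrarily small random perturbation of the data restores the RLS rate.

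**A2.** Outside a closed set $\mathcal N$ of Lebesgue measure zero, $\psi$ is $C^2$ and $\psi'\neq0$. The function $\psi_0$ is locally Lipschitz.

**A3.** There are a constant $M$ and a closed ball $Z\subset\mathbb R^{n+1}$ such that, for every $k$, the conditional law of $z_k$ given the other samples has a density bounded by $M$ and gives $Z$ a mass of at least $1-\lambda/4$.

Assumption A2 covers $|e|^p$ for all $p>0$, the Huber loss and $\log(1+e^2)$. Assumption A3 holds for i.i.d. samples with a bounded density. It also holds when independent perturbations, uniform on a small ball, are added to deterministic regular data. In that case the data remain regular.

Call a continuous function $f$ *$s$-flat* on a compact set $K$ if there are a minimizer $\theta$ of $f$ over $K$ and a point $\theta'\in K$ with
$$
f(\theta')-f(\theta)<s\|\theta'-\theta\|^2 .
$$
This covers both low curvature at the minimizer and a near tie with a distant point. The next proof adapts the maximal function approach to the second differentiability of convex functions; see [4] for estimates of this type.

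**Lemma 3.** *Let $K\subset\mathbb R^n$ be compact, let $B\subset\mathbb R^d$ be a closed ball, and let $2B$ be the concentric ball of twice the radius. Let $g:K\times2B\to\mathbb R$ be continuous and $C^2$ in $z$, with $z$-gradient and $z$-Hessian bounded in norm by $\Lambda$. Suppose that, for some $\kappa>0$,*
$$
\|\nabla_zg(\theta,z)-\nabla_zg(\theta',z)\|\ge\kappa\|\theta-\theta'\|\qquad\forall\theta,\theta'\in K,\ z\in B. \tag{4}
$$
*Then there is a constant $C$ such that, for every continuous $R:K\to\mathbb R$ and every $s>0$, the set of $z\in B$ for which $R+g(\cdot,z)$ is $s$-flat on $K$ has Lebesgue measure at most $Cs$.*

*Proof.* It suffices to treat small $s$. Put
$$
f_*(z)=\min_K\,(R+g(\cdot,z)),\qquad \varphi(z)=\tfrac\Lambda2\|z\|^2-f_*(z).
$$
As a supremum of convex functions, $\varphi$ is convex on $2B$. It has a Lipschitz constant $\Lambda'$ independent of $R$.

Let $z\in B$ be a point at which flatness holds, with witnesses $\theta,\theta'$. Put $\delta=\|\theta-\theta'\|>0$, $\kappa'=\kappa/\sqrt d$ and $\rho=2s\delta/\kappa'$. For $s$ below a threshold independent of $R$ and $z$, the number $\rho$ is smaller than the radius of $B$. By (4), some $h=\pm\rho\mathbf e_i$ satisfies
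$$
\big(\nabla_zg(\theta,z)-\nabla_zg(\theta',z)\big)^\top h\ge\kappa'\delta\rho=2s\delta^2 .
$$
Using $\theta'$ as a competitor at $z+h$ and $\theta$ at $z-h$ gives
$$
\begin{aligned}
f_*(z+h)&\le f_*(z)+s\delta^2+\nabla_zg(\theta',z)^\top h+\Lambda\rho^2/2,\\
f_*(z-h)&\le f_*(z)-\nabla_zg(\theta,z)^\top h+\Lambda\rho^2/2 .
\end{aligned}
$$
Adding these inequalities, we obtain
$$
\varphi(z+h)+\varphi(z-h)-2\varphi(z)\ge s\delta^2=\frac{\kappa'^2\rho^2}{4s}. \tag{5}
$$

Fix an open chord of $2B$ parallel to $\mathbf e_i$. The second derivative of $\varphi$ along it is a positive measure $\mu$ of mass at most $2\Lambda'$. If $z$ lies on the chord, the left side of (5) is at most $\rho\,\mu(I)$, where $I$ is the open interval of length $2\rho$ centred at $z$. So (5) forces the Hardy–Littlewood maximal function of $\mu$ at $z$ to be at least $\kappa'^2/(8s)$. By the weak $(1,1)$ inequality, such points occupy a length at most $Cs$ of the chord. Integrating over the chords and summing over $i$ completes the proof. ∎

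To apply this lemma we need a sample whose residuals avoid $\mathcal N$. Using an older sample costs a factor $1/\lambda$ per step, but the probability of having to go back decays faster than this cost grows.

**Lemma 4.** *Assume A1–A3. For every closed ball $K$ there is a constant $C$ such that, for all $a$, $t$ and $s>0$,*
$$
\mathbb P(V_t^a\text{ is $s$-flat on }K)\le C(s+\lambda^t).
$$

*Proof.* Write $e(\theta,z)=y-x^\top\theta$, which is bounded on $K\times Z$. Since $\mathcal N$ is closed and null, integrating first in $y$ gives an $\eta>0$ such that, for every $\theta\in K$,
$$
\operatorname{Leb}\{z\in Z:\operatorname{dist}(e(\theta,z),\mathcal N)<3\eta\}\le\frac{\lambda}{4M}.
$$
Write $K$ as a finite union of compact sets $K_i$, with points $\theta^i\in K_i$ such that $|e(\theta,z)-e(\theta^i,z)|\le\eta$ on $K_i\times Z$. A function that is $s$-flat on $K$ is $s$-flat on some $K'=K_i\cup K_j$. It thus suffices to fix $i,j$ and bound the probability of the event $\mathcal F$ that $V_t^a$ is $s$-flat on $K'$.

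Let $G$ be the compact set of $z\in Z$ for which both $e(\theta^i,z)$ and $e(\theta^j,z)$ are at distance at least $3\eta$ from $\mathcal N$. By A3,
$$
\mathbb P(z_k\notin G\mid\text{other samples})\le q:=3\lambda/4 . \tag{6}
$$
Cover $G$ by finitely many balls $B$ centred in $G$, so small that $\operatorname{dist}(e(\theta,z),\mathcal N)\ge\eta$ on $K'\times2B$. On these sets the residuals stay in a compact subset of $\mathbb R\setminus\mathcal N$. There $\psi'$ and $\psi''$ are bounded and $|\psi'|\ge c_0>0$.

Let $g(\theta,z)=\psi(e(\theta,z))$, so that $\nabla_zg=\psi'(e)\,(-\theta,1)$. With $e=e(\theta,z)$ and $e'=e(\theta',z)$, the identity
$$
\psi'(e)(\theta-\theta')=\big[\psi'(e)\theta-\psi'(e')\theta'\big]-\big[\psi'(e)-\psi'(e')\big]\theta'
$$
gives (4) with $\kappa=c_0/(1+\max_K\|\theta\|)$.

For $k\le t$ we can write $\lambda^{k-t}V_t^a=R+g(\cdot,z_k)$, where $R$ depends only on the other samples. On $\mathcal F$, this function is $s\lambda^{k-t}$-flat on $K'$. Lemma 3 and A3 give
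$$
\mathbb P(\mathcal F,\ z_k\in G\mid\text{other samples})\le Cs\lambda^{k-t}.
$$
By (6) and successive conditioning, any $l$ given samples all miss $G$ with probability at most $q^l$. Splitting according to the last $k\le t$ with $z_k\in G$, if there is one, we get
$$
\mathbb P(\mathcal F)\le q^t+\sum_{k=1}^tq^{t-k}\,Cs\lambda^{k-t}\le\lambda^t+4Cs .\qquad ∎
$$

**Theorem 2.** *Assume A1–A3 and fix $a,b\in\mathbb R^n$.*

*(a) If the data are almost surely regular with deterministic constants, then*
$$
\mathbb P\big(\Delta_t(a,b)>r\lambda^t\big)\le C/r\qquad\forall t\in\mathbb N,\ r>0 .
$$
*In particular, $\mathbb E\Delta_t=O(t\lambda^t)$, and $\Delta_t=O(t^2\lambda^t)$ almost surely.*

*(b) If instead the samples are i.i.d. with $\mathbb E\log(1+\psi(y_1))<\infty$, then $\lambda^{-t}\Delta_t(a,b)$ is bounded in probability.*

*Proof.* Let $K$ be a closed ball, and let $\Lambda_0>0$ be a Lipschitz constant of $\psi_0(\cdot-a)-\psi_0(\cdot-b)$ on $K$. For $\theta\in\Theta_t(a)\cap K$ and $\theta'\in\Theta_t(b)\cap K$, the inequality $V_t^b(\theta')\le V_t^b(\theta)$ gives
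$$
V_t^a(\theta')-V_t^a(\theta)\le\Lambda_0\lambda^t\|\theta-\theta'\| .
$$
If $\|\theta-\theta'\|>r\lambda^t$, then $V_t^a$ is $(\Lambda_0/r)$-flat on $K$. This can happen only if $\lambda^t<\operatorname{diam}(K)/r$. By Lemma 4,
$$
\mathbb P\big(\Delta_t>r\lambda^t,\ \Theta_t(a)\cup\Theta_t(b)\subset K\big)\le C_K/r .
$$
Lemma 1 now yields (b) and the tail bound in (a). Integrating that bound up to $r=\lambda^{-t}\operatorname{diam}K$ gives the estimate of the mean. The almost sure estimate follows from the Borel–Cantelli lemma with $r=t^2$. ∎

The scale $\lambda^t$ cannot be improved over the class. For $\psi(e)=e^2$ and $\psi_0=\|\cdot\|^2$, the runs differ by
$$
\lambda^t\Big(\lambda^tI_n+\sum_{k\le t}\lambda^{t-k}x_kx_k^\top\Big)^{-1}(a-b),
$$
which has norm $\asymp\lambda^t$ for PE regressors and $a\neq b$.

Old samples are forgotten in the same way as the guess. This gives an error bound for plain truncation of the objective, an approximation discussed for convex losses in [10].

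**Corollary 1.** *In the setting of Theorem 2(a), let $\psi$ also be locally Lipschitz. For $T\le w\le t$, let $\Delta_{t,w}$ be the largest distance between a point of $\Theta_t(a)$ and a minimizer of the sum of the last $w$ terms of $L_t$. Then $\mathbb P(\Delta_{t,w}>r\lambda^w)\le C/r$, with $C$ independent of $t,w,r$.*

*Proof.* The proof of Lemma 1 places all these minimizers in one ball. On that ball, the discarded part of $V_t^a$ has Lipschitz constant at most $C\lambda^w$. Since $\lambda^t\le\lambda^w$, the proof of Theorem 2 applies with $\lambda^w$ in place of $\lambda^t$. ∎

**Example 1.** Take $\psi(e)=|e|^p$ and $\psi_0=\gamma\|\cdot\|^2$, as in [2]. For $p>1$, $\omega(r)$ is at least a constant times $r^{\max(p,2)}$, and the bracket in (3) is $O(\|\theta-\theta'\|)$. Hence $\Delta_t=O(\lambda^{t/\max(p-1,1)})$ on all regular data. For $p\le1$, there are regular data on which the guess is never forgotten. For the random data of Theorem 2, $\Delta_t$ is $O(\lambda^t)$ in probability for every $p>0$.

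## 5 Forgetting with random noise only

Assumption A3 excludes deterministic regressors, such as those of a finite impulse response model with a designed input. For these, forgetting still holds if the noise has full support, and no smoothness is required. The proof uses Erdős's antichain argument [7].

**Theorem 3.** *Assume A1. Let $\{x_t\}$ be deterministic and PE. Let the $v_t$ be i.i.d. with support $\mathbb R$ and $\mathbb E\log(1+\psi(v_1))<\infty$. Then $\Delta_t(a,b)\to0$ in probability for all $a,b$.*

*Proof.* After translating the parameter we may assume $\theta^\circ=0$. By Lemma 1(b), it suffices to fix a closed ball $K$ and $\delta>0$, and to consider the event that some $\theta\in\Theta_t(a)\cap K$ and $\theta'\in\Theta_t(b)\cap K$ are at least $\delta$ apart. Such points minimize $L_t$ over $K$ up to an error $C_0\lambda^t$, where $C_0$ bounds both penalties on $K$.

Fix $p,p'\in K$ with $\|p-p'\|\ge\delta$. Call $k$ *useful* if $|x_k^\top(p-p')|\ge c\delta$. By (1), there are infinitely many useful indices. Put $\kappa=\min_{|e|\ge c\delta}\psi(e)>0$.

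Let $U,U'$ be the closed $\eta$-neighbourhoods of $p,p'$ in $K$. Let $I_k,I_k'$ be the intervals of radius $\eta$ centred at $x_k^\top p$ and $x_k^\top p'$. By uniform continuity on bounded sets, we can choose $\eta>0$ so that, for all useful $k$ and all $v\in I_k$,
$$
\psi(v-x_k^\top\theta)\le\kappa/4\ \text{ on }U,\qquad\psi(v-x_k^\top\theta)\ge3\kappa/4\ \text{ on }U',
$$
and so that the same holds for $v\in I_k'$ with $U$ and $U'$ exchanged. In particular, $I_k$ and $I_k'$ are disjoint. Put
$$
D_t=\min_UL_t-\min_{U'}L_t .
$$
For useful $k\le t$, moving $v_k$ from $I_k$ to $I_k'$ increases $D_t$ by at least $\kappa\lambda^{t-k}$. This exceeds $2C_0\lambda^t$ for $k\ge k_0$, with $k_0$ independent of $t$.

The intervals have bounded centres and the noise has full support, so they all have probability at least some $q>0$. We may therefore generate the useful $v_k$ independently as follows. With probability $2q$, declare $k$ *active*, draw one value from the noise law conditioned on $I_k$ and one from the law conditioned on $I_k'$, and choose between them with a fair coin. Otherwise, draw $v_k$ from the remaining part of its law.

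Let $N_t$ be the number of active indices in $[k_0,t]$, and condition on everything except their coins. The coin outcomes with $|D_t|\le C_0\lambda^t$ form an antichain in $\{0,1\}^{N_t}$. By Sperner's theorem, their probability is at most $2^{-N_t}\binom{N_t}{\lfloor N_t/2\rfloor}$. Since $N_t\to\infty$ almost surely, $\mathbb P(|D_t|\le C_0\lambda^t)\to0$.

If $(\theta,\theta')\in U\times U'$, then $|D_t|\le C_0\lambda^t$. Finitely many sets $U\times U'$ cover the compact set of pairs in $K^2$ at distance at least $\delta$. A union bound finishes the proof. ∎

We finally show that the rate in Theorem 2(a) can fail when the regressor is deterministic, even for uniformly distributed noise. Consider the exponentially weighted median:
$$
n=1,\qquad x_t=1,\qquad\psi(e)=|e|,\qquad\psi_0(\theta)=\gamma\theta^2,\quad\gamma>0 .
$$
Let the $y_t$ be i.i.d. and atomless with $|y_t|\le Y$. We compare the guesses $-a$ and $a$, where
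$$
2\gamma(1-\lambda)(a-Y)>3 . \tag{7}
$$
Both objectives are strictly convex, so both estimates are unique. Let $p_t$ be the probability that they differ at time $t$.

For $A\subset\mathbb N$, let $\sigma(A)=(1-\lambda)\sum_{i\in A}\lambda^i$ be the share of the total weight carried by the ages in $A$. With $A$ ranging over finite sets, put
$$
m=\min\{|A|:\sigma(A)=\tfrac12\},\qquad m_t=\min\{|A|:|\sigma(A)-\tfrac12|\le\lambda^t\}.
$$
These numbers depend only on $\lambda$. The sets of cardinality at most $j$ form a compact subset of $\{0,1\}^{\mathbb N}$, on which $\sigma$ is continuous. Hence $m_t$ increases to $m$.

**Lemma 5.** *There is an integer $\ell\geq1$ such that, for all large $t$,*
$$
p_t\le2\sum_{m_{t-\ell}\le j\le t/2}\min\Big\{\Big(\frac{\ell j}t\Big)^j,\ 2(t+1)\exp(-j/\ell)\Big\}. \tag{8}
$$
*Moreover, $p_t\ge\binom t{m_t}^{-1}$ for all large $t$ such that $m_t\le t/2$.*

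*Proof.* For $A\subset\{0,\dots,t-1\}$, put $S_t(A)=1-\lambda^t-2\sigma(A)$. Let $A_{t,j}$ be the set of ages $t-k$ of the $j$ largest outputs among $y_1,\dots,y_t$. It is uniformly distributed over the sets of size $j$. If $s$ is not an output and exactly $j$ outputs exceed it, then
$$
(1-\lambda)\,(V_t^{\pm a})'(s)=S_t(A_{t,j})+2\gamma(1-\lambda)\lambda^t(s\mp a). \tag{9}
$$

*Lower bound.* Take a set attaining $m_t$ and delete its elements $i\ge t$. This lowers $\sigma$ by at most $\lambda^t$, so the resulting set $A$ satisfies
$$
|A|\le m_t,\qquad|S_t(A)|\le3\lambda^t . \tag{10}
$$
For large $t$, (10) forces $j=|A|$ to lie strictly between $0$ and $t$. Suppose that $A_{t,j}=A$, an event of probability $\binom tj^{-1}$. By (7) and (9), $V_t^{-a}$ increases and $V_t^a$ decreases on the gap between the $j$th and $(j+1)$th largest outputs. The two estimates then lie on opposite sides of this gap. This proves the lower bound.

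*Upper bound.* Put $\kappa=4\gamma a(1-\lambda)$, and call $A$ *balanced* if $|S_t(A)|\le\kappa\lambda^t$. Both estimates lie in $[-a,a]$. If they differ, the two derivatives in (9) have opposite signs at some point between them, so some $A_{t,j}$ is balanced. Complements in $\{0,\dots,t-1\}$ of balanced sets are balanced. Hence
$$
p_t\le2\sum_{j\le t/2}\pi_j,\qquad \pi_j=\mathbb P(A_{t,j}\text{ is balanced}).
$$
Choose $\ell$ with $(1+\kappa)\lambda^\ell<1-\lambda$. A balanced set satisfies $|\sigma(A)-\frac12|\le\lambda^{t-\ell}$, so $\pi_j=0$ for $j<m_{t-\ell}$.

Let $A\neq A'$ be balanced, and suppose that the least element $i$ of their symmetric difference belongs to $A$. We claim that
$$
i+\ell>t\quad\text{or}\quad A'\setminus A\text{ has an element in }(i,i+\ell). \tag{11}
$$
Otherwise,
$$
\sigma(A)-\sigma(A')\ge(1-\lambda)\lambda^i-\lambda^{i+\ell}>\kappa\lambda^{i+\ell}\ge\kappa\lambda^t,
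$$
which is impossible for two balanced sets.

List the elements of a balanced set of size $j$ in increasing order. By (11), each has at most $\ell$ possible values once the earlier ones are given. Therefore $\pi_j\le\ell^j/\binom tj\le(\ell j/t)^j$.

By (11) again, two balanced sets that agree outside $\{0,\ell,\dots,(\lfloor t/\ell\rfloor-1)\ell\}$ are equal. Form a random set by including each age independently with probability $j/t\le1/2$. It is balanced with probability at most
$$
(1-j/t)^{\lfloor t/\ell\rfloor}\le2\exp(-j/\ell).
$$
Its most likely size is $j$, which thus has probability at least $1/(t+1)$, and given that size the set is uniform. Therefore $\pi_j\le2(t+1)\exp(-j/\ell)$. ∎

The covering argument in part (c) below is a standard tool in the study of Bernoulli convolutions; see [8, 11].

**Theorem 4.** *Consider the weighted median with bounded atomless i.i.d. outputs and guesses $\pm a$ satisfying (7).*

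*(a) If $m<\infty$, then $p_t\asymp t^{-m}$. This occurs for a dense set of $\lambda\in[1/2,1)$, and $m=H$ when $\lambda=2^{-1/H}$ for an integer $H\ge1$. If $m=\infty$, then $p_t=O(t^{-k})$ for every $k$.*

*(b) We have $\limsup p_t^{1/t}<1$ if and only if $\liminf m_t/t>0$.*

*(c) The set $\mathcal E$ of $\lambda\in(0,1)$ with $\liminf m_t/t=0$ has Hausdorff dimension zero, yet it contains a dense $G_\delta$ subset of $(1/2,1)$.*

*Proof.* (a) Let $k\le m$ be a positive integer, so that $m_{t-\ell}\ge k$ for large $t$. In (8), the term $j=k$, if present, is $O(t^{-k})$. The terms with $k<j\le\log^2t$ sum to at most $(\log^2t)(\ell\log^2t/t)^{k+1}$. The remaining terms sum to $O(t^2\exp(-\ell^{-1}\log^2t))$. Thus $p_t=O(t^{-k})$. If $m<\infty$, Lemma 5 also gives $p_t\ge\binom tm^{-1}\ge t^{-m}$ for large $t$.

For $\lambda=2^{-1/H}$, the set $\{0,\dots,H-1\}$ has weight $1/2$ and every set with fewer elements has less. Hence $m=H$.

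To prove density, fix $\lambda_0\in(1/2,1)$. Each weight $(1-\lambda_0)\lambda_0^i$ is at most the sum of the later ones. The greedy algorithm therefore gives a possibly infinite set $A$ with $\sigma(A)=1/2$ at $\lambda_0$. The function $\phi_A(\lambda)=\sigma(A)-1/2$ is analytic in the unit disc, and $\phi_A(0)\ne0$. So there are points $\lambda_1$ arbitrarily close to $\lambda_0$ with $\phi_A(\lambda_1)\ne0$. Replacing $A$ by its complement changes the sign of $\phi_A$, so we may assume $\phi_A(\lambda_1)>0$. A long enough finite initial part $A'$ of $A$ then satisfies $\phi_{A'}(\lambda_0)\le0<\phi_{A'}(\lambda_1)$. At a zero of $\phi_{A'}$ between $\lambda_0$ and $\lambda_1$ we have $m<\infty$.

(b) If $\liminf m_t/t>0$, the second entry of the minimum in (8) gives exponential decay. If $m_t=o(t)$ along a subsequence, then $p_t\ge\binom t{m_t}^{-1}=\exp(-o(t))$ along it.

(c) Let $\mathcal U_k$ be the set of $\lambda\in(1/2,1)$ such that $|\sigma(A)-1/2|<\lambda^t$ for some finite $A$ and some $t\ge k(|A|+1)$. It is open, and it is dense by (a). By Baire's theorem, $\bigcap_k\mathcal U_k$ is a dense $G_\delta$ set, and it is contained in $\mathcal E$.

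For the dimension, fix $0<r_0<r_1<r_2<1$. Let $P$ be any polynomial with coefficients $\pm1$. Then $|P(0)|=1$ and $|P|\le(1-r_2)^{-1}$ on the disc $|z|\le r_2$. By Jensen's formula, $P$ has at most $d$ zeros $\beta_i$ in $|z|\le r_1$, with $d\ge1$ independent of $P$.

The quotient $\tilde P=P/\prod_i(z-\beta_i)$ has no zero in $|z|\le r_1$ and satisfies $|\tilde P(0)|\ge1$. By the maximum principle, it is bounded on $|z|\le r_2$ by a constant $C_1$ independent of $P$. Harnack's inequality for $\log(C_1/|\tilde P|)$ gives $|\tilde P|\ge c_1>0$ on $[0,r_0]$, with $c_1$ independent of $P$. Consequently, for $\eta<c_1$, the set $\{\lambda\in[0,r_0]:|P(\lambda)|\le\eta\}$ is covered by $d$ intervals of length $2(\eta/c_1)^{1/d}$.

Now let $\lambda\in\mathcal E\cap(0,r_0]$ and $\varepsilon\in(0,1/2)$. By (10), for infinitely many $t$ there is a polynomial
$$
P(\lambda)=\frac{S_t(A)}{1-\lambda}=\sum_{i<t}\pm\lambda^i
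$$
with at most $\varepsilon t$ minus signs and $|P(\lambda)|\le3r_0^t/(1-r_0)$. For each $t$ there are at most $\exp(h(\varepsilon)t)$ such sign patterns, where $h$ is the binary entropy function. So $\mathcal E\cap(0,r_0]$ lies in the limit superior of a sequence of sets, the $t$th of which is a union of at most $d\exp(h(\varepsilon)t)$ intervals of length $Cr_0^{t/d}$. Its dimension is therefore at most $d\,h(\varepsilon)/\log(1/r_0)$. Let $\varepsilon\to0$, and then take a countable union over $r_0\to1$. ∎

Suppose that the outputs are uniform on $[-Y,Y]$ and that $m<\infty$. The gap in the proof of Lemma 5 has mean $2Y/(t+1)$ and is independent of the ranks. Hence, for large $t$,
$$
\mathbb E\Delta_t(-a,a)\ge\frac{2Y}{(t+1)\,t^{m}} .
$$
All the hypotheses of Theorem 2(a) except A3 hold here, but its conclusion $\mathbb E\Delta_t=O(t\lambda^t)$ fails.

Note also that $m=1$ only for $\lambda=1/2$. For that value, the two runs differ at every late time at which the output reaches a new maximum, hence infinitely often almost surely. For every other $\lambda$ we have $\sum_tp_t<\infty$, and the runs almost surely coincide from some time on.

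## 6 Conclusion

An ISS bound does not imply that an adaptive optimal identifier forgets its initial guess. Under A1, forgetting on all regular data is equivalent to strict convexity of the loss. For the random data of Theorem 2, the usual nonsmooth and nonconvex losses forget at the RLS rate in probability. With deterministic regressors, i.i.d. noise of full support with a logarithmic moment still ensures forgetting in probability. With bounded noise, the rate can be polynomial and can depend on the arithmetic of the forgetting factor. Theorem 1(a) applies to any regular data, but the probabilistic results do not cover regressors that contain past outputs, and that case remains open.
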